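# Minimum Distance Inference without Rank Estimation

Claude

*Autonomous unpublished manuscript*

### A conditional test for arbitrary null sets with a normal reduced form

**Abstract.** Minimum distance tests with under-identified nuisance parameters subtract an estimated rank from the degrees of freedom. This paper shows that no rule using only the model near the estimate can both reproduce the chi-squared test in affine models and control size uniformly in all smooth models. One more number is enough: how far the residual can be stretched before the fit changes. When the reduced-form estimator is normal with a known variance of rank at least two, the resulting test controls size in finite samples, at levels up to 10%, for every closed null set. It needs no smoothness, convexity, rank or identification condition, no simulation and no tuning sequence. It equals the chi-squared test with the correct degrees of freedom in every affine model, and is asymptotically equivalent to that test at regular points. A slightly randomized version controls asymptotic size for uniformly asymptotically normal estimators with a consistently estimated, possibly singular, variance.

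**Keywords:** Minimum distance; Weak identification; Conditional inference.

***JEL classification:*** C10, C12.

## 1. Introduction

Let a reduced-form parameter $\theta_0\in\mathbb R^m$ be linked to structural parameters by $\theta_0=g(\theta_0,\alpha,\beta)$, where $\alpha\in\mathcal A$ is a nuisance parameter. The hypothesis $H_0:\beta=\beta_0$ places $\theta_0$ in
$$\Theta_0=\{\theta:\ \theta=g(\theta,\alpha,\beta_0)\text{ for some }\alpha\in\mathcal A\}.$$
Given an estimator $\widehat\theta$ with variance $\Sigma/n$, where $\Sigma$ has rank $k=r_\Sigma$, consider
$$\widehat F=\inf_{\theta\in\Theta_0} n(\widehat\theta-\theta)'\Sigma^\dagger(\widehat\theta-\theta). \tag{1}$$
When $g$ does not depend on $\theta$, this is the statistic of Alegre and Escanciano (2023). Building on Shapiro (1986), they compare it with a $\chi^2_{r_\Sigma-r_\alpha}$ quantile. Here $r_\alpha$ is the rank of $\nabla_\alpha g$, which they estimate by thresholding at the fitted value. Their method needs neither resampling nor knowledge of the degree of identification.

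Its justification is pointwise and rests on regularity of the true parameter. But the degree of identification is most in doubt near points where the rank changes, where branches of the model meet, or where a constraint binds. This paper asks whether a test of similar cost can learn the degrees of freedom from the data and remain valid at every point of every model.

This cannot be done from the fitted value and its neighborhood alone. Theorem 4.6 gives a fixed model in which every such rule over-rejects, provided the rule matches the chi-squared test in affine models. The size can be arbitrarily close to one. Thresholding of the Jacobian is one such rule.

It can be done with one further optimization. The proposed test uses two quantities:

- a normal score $\widehat z$ of $\widehat F$ under a mixture of chi-squared laws, whose weights come from the derivative of the fit with respect to the data;
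- the greatest length $c$, in standard errors, to which the residual can be stretched without changing the fit.

With $z_{1-\tau}$ the normal quantile, the test rejects when
$$\widehat z>z_{1-\tau}+\frac{k}{(c-2R)_+}\qquad\text{or}\qquad \widehat F>R^2,\qquad\text{where } R=\sqrt k+4+\log(1/\tau). \tag{2}$$
The main result, Theorem 4.2, is that (2) has level $\tau$ **for every null set**, provided $\widehat\theta$ is normal, $\Sigma$ is known, $k\ge2$ and $\tau\le0.1$.

This protection costs nothing in affine models, where (2) is exactly the oracle $\chi^2_{r_\Sigma-r_\alpha}$ test. At regular points of nonlinear models the adjustment is of order $n^{-1/2}$ (Theorem 4.3). At many boundary and fold points the limiting null rejection probability is still exactly $\tau$ (Theorem 4.4). Theorem 4.5 extends size control to asymptotically normal estimators, using a small randomization.

The proof conditions on the ray from the fit through the data. Along that ray, the unknown parameters enter the law of $\widehat F$ through a single bias term. In a non-convex model this bias can be positive and unbounded. The key step, Theorem 4.1, is an exponential inequality that controls it by the observable $c$.

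Section 2 reviews related work and Section 3 gives examples. Section 4 states the results, Section 5 covers implementation and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

Drton (2009) shows that chi-squared limits can fail at singular points. The closest finite-sample result for nonlinear models is that of I. Andrews and Mikusheva (2016). They bound the law of (1) using the maximal curvature of a smooth null manifold, with variants that use subsets of the parameters or restrict the curvature search to a ball. Bei and Navjeevan (2026) obtain sharper procedures under first-order degeneracy. The present test needs no manifold structure, and it measures curvature only at the fitted point and in the direction of the residual.

Conditional tests without tuning parameters are known for special null sets. Cox and Shi (2023) treat convex polyhedra, using the rank of the active constraints as degrees of freedom. Test (2) reduces to their conditional chi-squared test in that case. I. Andrews, Roth and Pakes (2023) also require linearity in the nuisance parameter. In homoskedastic linear instrumental variables models, Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) condition the smallest root of a matrix on another root. In that model $c^2$ is the second smallest root.

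General validity can also be obtained by maximizing a simulated p-value over the nuisance parameter (Dufour, 2006), which requires re-estimation for each draw and each parameter value. Alternatively, part of the level can be spent on a first-step confidence set (Berger and Boos, 1994; D. Andrews, 2017). Test (2) uses neither device.

Several ingredients are borrowed:

- Lemma A.1 is a form of the Steiner formula of Federer (1959), as extended to all closed sets by Hug, Last and Weil (2004).
- Taylor, Loftus and Tibshirani (2016) use related determinant-weighted pivots to test a zero mean.
- The derivative of a fit is a familiar measure of degrees of freedom (Meyer and Woodroofe, 2000).
- The convex envelope in the proof of Theorem 4.1 follows the idea of the Alexandrov–Bakelman–Pucci estimate.

To my knowledge, Theorem 4.1 and the resulting test are new.

## 3. Examples

### 3.1 Matching impulse responses or simulated moments

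Here $\Theta_0=g(\mathcal A,\beta_0)$, with simulation error taken to be negligible. The Jacobian may have deficient or varying rank, or singular values of any order in $n$. The identified set may be disconnected and may touch the boundary of $\mathcal A$. Size control is unaffected.

### 3.2 Games

If $g$ is a best response map, $\Theta_0$ collects all equilibrium choice probabilities compatible with $\beta_0$. Because (1) is the distance to this set, multiple equilibria are allowed, and so are points where $I_m-\nabla_\theta g$ is singular.

### 3.3 Inequality restrictions

The results apply equally to $\Theta_0=\{\theta:\theta\le g(\alpha,\beta_0)\text{ for some }\alpha\}$. When $g$ is nonlinear in $\alpha$, this set is generally not convex.

## 4. Minimum Distance Inference

Let $B$ be a $k\times m$ matrix with $B'B=\Sigma^\dagger$. Put $Y=\sqrt nB\widehat\theta$ and $\mu=\sqrt nB\theta_0$, and let $S$ be the closure of $\sqrt nB\Theta_0$. Under $H_0$, $\mu\in S$.

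**Assumption 1.** $Y\sim N(\mu,I_k)$ with $k\ge2$, and $S\subset\mathbb R^k$ is nonempty, closed and nonrandom.

Write $\rho(y)$ for the distance from $y$ to $S$, so that $\widehat F=\rho(Y)^2$, and $p(y)$ for a nearest point. Nearest points are subgradients of the convex function $(|y|^2-\rho(y)^2)/2$. By Alexandrov's theorem, at almost every $y$ the nearest point is unique and $p$ has a symmetric positive semi-definite derivative $A$. Denote its eigenvalues by $a_1,\dots,a_k$.

For $y\notin S$, let $u=(y-p)/\rho$. Moving $y$ towards $p$ leaves the fit unchanged, so $Au=0$. Define $c\in[\rho,\infty]$ as the supremum of the $t$ for which $p$ is a nearest point of $p+tu$. Expanding the square gives
$$\frac1c=\sup_{v\in S\setminus\{p\}}\frac{2\,[u'(v-p)]_+}{|v-p|^2}, \tag{3}$$
with an empty supremum read as zero. Unless stated otherwise, these quantities are evaluated at $Y$.

Put $\bar a_i=\min(a_i,1)$. Define $e_j$, weights $w_j$ summing to one, and $\widehat z$ by
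$$\prod_{i=1}^k\big(\bar a_i+(1-\bar a_i)x\big)=\sum_{j=1}^ke_jx^j,\qquad w_j\propto e_j\,\Gamma(j/2)\,(2/\widehat F)^{j/2},\qquad \Phi(\widehat z)=\sum_{j=1}^kw_jG_j(\widehat F), \tag{4}$$
where $G_j$ is the $\chi^2_j$ distribution function. Set $\widehat z=-\infty$ if $\widehat F=0$ or $A$ does not exist. In (2), $k/0=\infty$ and $k/\infty=0$.

The bias mentioned in the introduction is $s=u'(\mu-p)$. Under the null it is nonpositive if $S$ is convex. The first theorem controls it for any $S$.

**Theorem 4.1.** *Let Assumption 1 hold with $\mu\in S$. For every $\lambda>0$,*
$$E\left[1(Y\notin S)\Big(1-\frac{\lambda}{c-\rho}\Big)_+^{k/2}e^{\lambda s_+}\right]\le1 .$$

**Theorem 4.2.** *Let Assumption 1 hold with $\mu\in S$, and let $0<\tau\le0.1$.*

*(a) The test (2) rejects with probability at most $\tau$.*

*(b) Let $\tau'\in(0,1)$, $R_0=(\chi^2_{k,1-\tau'})^{1/2}$ and $\nu=\phi(z_{1-\tau})/\tau$, with $\phi$ the normal density. The test that rejects when*
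$$\widehat z>z_{1-\tau}+\frac{k/2}{(c-R_0-\nu)_+}\qquad\text{or}\qquad\widehat F>R_0^2$$
*does so with probability at most $\tau+\tau'$.*

**Remark 4.1.** If $S$ is convex, then $c=\infty$ and, by Lemma A.2, (2) reduces to $\widehat z>z_{1-\tau}$. If $S$ is affine of dimension $r_\alpha<k$, then $w_{k-r_\alpha}=1$. Test (2) is then exactly the oracle test $\widehat F>\chi^2_{k-r_\alpha,1-\tau}$.

**Remark 4.2.** For any $S$, the power of (2) is at least $P(\chi_k<\rho(\mu)-R)$. The test is therefore uniformly consistent at rate $n^{-1/2}$ in the seminorm used in (1). When $c\le2R$, however, it is more conservative than the projection test $\widehat F>\chi^2_{k,1-\tau}$. Version (b) has smaller constants, at the price of spending $\tau'$ even in affine models.

**Remark 4.3.** Neither numerator, $k$ or $k/2$, can be replaced by $\gamma k$ with a fixed $\gamma<1/2$. To see this, let $S$ consist of $\mu$ and a hyperplane at distance $\delta$ from it. As $k\to\infty$, the fit lies on the hyperplane with probability tending to one. Then $\rho=|\delta+\xi|$ with $\xi$ standard normal, and (3) gives $c\ge k(1+o_P(1))/(2\delta)$. The adjustment is thus at most $2\gamma\delta+o_P(1)$. Since $\widehat z-\rho\to0$ as $\rho\to\infty$, the limiting rejection probability tends to one as $\delta\to\infty$.

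The next assumption describes a regular point. It is not needed for size control.

**Assumption 2.** $\Theta_0$ is compact and, near $\theta_0\in\Theta_0$, is a $C^2$ submanifold of dimension $r_\alpha<k$. The matrix $B$ is injective on the tangent space at $\theta_0$, and $B\theta\ne B\theta_0$ for every other $\theta\in\Theta_0$.

The conditions on $B$ are automatic if $\Sigma$ is nonsingular. The parameter $\alpha$ need not be identified.

**Theorem 4.3.** *Let Assumption 2 hold and put $d=k-r_\alpha$. Suppose that $\sqrt n(\widehat\theta-\theta_0)\to_dN(\delta,\Sigma)$ for some $\delta\in\mathbb R^m$, and that the test is computed with a $k\times m$ matrix $\widehat B\to_pB$. Then, for some constant $C$ and with probability tending to one,*
$$c\ge\sqrt n/C,\qquad 0\le\Phi^{-1}\big(G_d(\widehat F)\big)-\widehat z\le C/\sqrt n .$$
*Hence (2) and the oracle test $\widehat F>\chi^2_{d,1-\tau}$ agree with probability tending to one, under the null and under local alternatives.*

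A closed set has *positive reach* at a point if all nearby points have a unique nearest point in the set. This allows boundaries, convex corners and folds such as the image of $\alpha\mapsto\alpha^2$.

**Theorem 4.4.** *Let Assumption 1 hold, with $\Theta_0$, $\Sigma$ and $\theta_0\in\Theta_0$ fixed. Suppose the closure of $B\Theta_0$ has positive reach at $B\theta_0$, with tangent cone $\mathcal T$. Then the rejection probability of (2) converges to $\tau P(Z\notin\mathcal T)$, where $Z\sim N(0,I_k)$. This limit is $\tau$ if $\mathcal T$ has empty interior.*

For an arbitrary $S$, the matrix $A$ can vary rapidly with the data, so weak convergence does not directly transfer Theorem 4.2 to other estimators. A small amount of added noise resolves this.

**Assumption 3.** $\mathcal P$ is a class of distributions, with parameters $\theta_P\in\Theta_0$ and uniformly bounded, possibly singular, variances $\Sigma_P$. The estimator $\widehat\Sigma$ is positive semi-definite. Along every sequence or subsequence $P_n\in\mathcal P$ with $\Sigma_{P_n}\to\Sigma$, we have $\sqrt n(\widehat\theta-\theta_{P_n})\to_dN(0,\Sigma)$ and $\widehat\Sigma\to_p\Sigma$.

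Draw $\Xi\sim\text{Wishart}(m,I_m)$ and $\xi\sim N(0,I_m)$, independently of each other and of the data. For $\eta>0$, set
$$\widetilde\theta=\widehat\theta+(\eta\Xi/n)^{1/2}\xi,\qquad\widetilde\Sigma=\widehat\Sigma+\eta\Xi .$$
Let $\widetilde B$ be any measurable function of $\widetilde\Sigma$ with $\widetilde B\widetilde\Sigma\widetilde B'=I_k$ for some $k\ge2$. Examples are $\widetilde\Sigma^{-1/2}$ and versions of it that discard small eigenvalues.

**Theorem 4.5.** *Under Assumption 3, for every $\Theta_0$, $\tau\le0.1$ and $\eta>0$, the test (2) computed from $(\widetilde\theta,\widetilde B)$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P(\text{reject})\le\tau .$$
*The same holds for some sequence $\eta_n\to0$.*

With such a sequence, a nonsingular $\Sigma$ and $\widetilde B=\widetilde\Sigma^{-1/2}$, Theorem 4.3 also applies to the randomized test.

The last result shows that some nonlocal information is necessary. Let $\widehat\alpha$ be the minimum-norm minimizer of the criterion, or its minimizer under a vanishing ridge penalty. Call a rule *local* if its decision is a function of $n$, $\widehat\theta$, $\widehat\alpha$ and the germ of $g$ at $\widehat\alpha$. Such a rule may use all derivatives of $g$ at $\widehat\alpha$.

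Fix $2\le r<m$ and let $\widehat\theta\sim N(\theta,I_m/n)$. Write $\mathbf e_j$ for the coordinate vectors. Consider two affine models on disjoint cubes:
$$g(\alpha)=(\alpha',0')'\ \text{ on }\mathcal A_1=[-1,1]^r,\qquad g(\alpha)=(\alpha_1-3)\,\mathbf e_{r+1}\ \text{ on }\mathcal A_2=\mathcal A_1+3\mathbf e_1 .$$
Their ranks are $r$ and $1$.

**Theorem 4.6.** *Suppose that, in each of these two models and at $\theta=0$, a local rule agrees with the level-$\tau$ oracle test with probability tending to one. Then its asymptotic size in the model with parameter space $\mathcal A_1\cup\mathcal A_2$ exceeds $\tau$. This size tends to one as $r\to\infty$ with $m-r$ fixed.*

**Remark 4.4.** The thresholding test of Alegre and Escanciano (2023) satisfies the hypothesis for every choice of its tuning exponent. For $r=10$ and $m=11$, its 5% version has asymptotic size above 20% in this model. This concerns uniformity and does not contradict pointwise validity.

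## 5. Implementation

1. Compute $\widehat F$ and the fit $p$. Reject if $\widehat F>R^2$.
2. Compute the eigenvalues of $A$, and then $\widehat z$ from (4).
3. Compute $c$ from (3), which is one more optimization over the model.
4. Reject if the first inequality in (2) holds.

### 5.1 The derivative of the fit

Suppose that $g$ is $C^2$ and free of $\theta$, and that $\widehat\alpha$ is a unique interior minimizer. Put $G=\nabla_\alpha g(\widehat\alpha)$ and
$$H=G'\Sigma^\dagger G-\sum_j\big[\Sigma^\dagger(\widehat\theta-g(\widehat\alpha))\big]_j\nabla^2_\alpha g_j(\widehat\alpha).$$
If $H$ is nonsingular, differentiating the first-order condition gives $A=BGH^{-1}G'B'$.

The residual is of order $n^{-1/2}$. A direction whose squared singular value is much larger than this gives $a_i\approx1$ and removes a full degree of freedom. A weaker direction can remove a fraction, so no threshold is needed. In general, $A$ can be approximated by finite differences of the fit, which is almost everywhere unique even when $\widehat\alpha$ is not.

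### 5.2 The length $c$

Replacing $c$ by a smaller number only shrinks the rejection region. One way to get a lower bound is to re-estimate the model on the pseudo-data $p+\lambda(Y-p)$, for a large $\lambda$. If the fit is unchanged, then $c\ge\lambda\widehat F^{1/2}$. Both optimizations must be global.

## 6. Conclusion

With a normal reduced form, the degrees of freedom of a minimum distance test can be learned from the fit without any regularity condition on the model. Local derivatives are not enough for this, but they suffice together with one measure of the stability of the fit. The constants in (2) have not been optimized. I do not know whether $R^2$ can be lowered to $\chi^2_{k,1-\tau}$, which would make the test dominate projection in every model.

## Appendix A. Main Proofs

Write $\bar\Phi=1-\Phi$ and $\ell=c-\rho$. For $y\notin S$ with $\ell>0$, and any $v\in\mathbb R^k$,
$$\rho+u'v-\frac{|v|^2}{2\ell}\ \le\ \rho(y+v)\ \le\ \rho+u'v+\frac{|v|^2}{2\rho}. \tag{A-1}$$
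Indeed, $\rho(y+v)\le|\rho u+v|$. Also $\rho(y+v)\ge c-|v-\ell u|$, because the open ball with center $p+cu$ and radius $c$ misses $S$. Now apply $\sqrt{a^2+b}\le a+b/(2a)$ to both bounds. The case $c=\infty$ follows by a limit.

Put $\kappa_i=(1-a_i)/(a_i\rho)$, listed in increasing order, with $\kappa_i=\infty$ if $a_i=0$. Let
$$\mathcal X=(p,u,c,\kappa_1,\dots,\kappa_k),\qquad J(t)=t^{-1}\prod_{i=1}^k(1+\kappa_it),$$
where a factor with $\kappa_i=\infty$ is read as $t$. There is always at least one such factor. The bias $s$ is a function of $\mathcal X$.

**Lemma A.1.** *Under Assumption 1, almost surely on $\{Y\notin S\}$, we have $\rho<c$ and $\kappa_i\ge-1/c$. The conditional density of $\rho$ given $\mathcal X$ is proportional to*
$$J(t)\,e^{-t^2/2+st}\,1(0<t<c).$$

**Proof.** Let $M_\lambda y=p+\lambda(y-p)$. If $0<\lambda\rho<c$, then $M_\lambda y$ has the same $p$, $u$ and $c$ as $y$, and lies at distance $\lambda\rho$ from $S$.

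Let $K$ be a compact set of points outside $S$ that have unique fits and satisfy $\rho=c$. Since $p$ is a monotone map, $|M_\lambda y-M_\lambda\tilde y|\ge\lambda|y-\tilde y|$ for $\lambda<1$. The compact sets $M_\lambda K$, $1/2<\lambda<1$, therefore have volume at least $2^{-k}\mathrm{vol}(K)$. They are disjoint, because $\rho/c=\lambda$ on $M_\lambda K$. There are uncountably many of them, so $\mathrm{vol}(K)=0$. Hence $\rho<c$ almost everywhere.

Next put $h=p(\tilde y)-p(y)$. Optimality of $p(\tilde y)$ and (3) give
$$|h|^2\le2(\tilde y-p(y))'h\le2|\tilde y-y|\,|h|+(\rho/c)|h|^2 .$$
So $p$ is Lipschitz on each set $\{\rho/c\le1-1/j\}$.

Let $D_\lambda=\{y\notin S:\max(1,\lambda)\rho<c\}$. The map $M_\lambda:D_\lambda\to D_{1/\lambda}$ is a bijection with inverse $M_{1/\lambda}$. Both maps are Lipschitz on countably many pieces. They therefore preserve null sets, and the change of variables formula applies to them.

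Differentiating $p\circ M_\lambda=p$ at density points gives, almost everywhere on $D_\lambda$,
$$A(M_\lambda y)\,\big[\lambda I+(1-\lambda)A(y)\big]=A(y).$$
Apply this to the eigenvectors of $A(y)$. Since $A(M_\lambda y)$ is positive semi-definite, each $\lambda+(1-\lambda)a_i$ is positive. The eigenvalues of $A(M_\lambda y)$ are $a_i/(\lambda+(1-\lambda)a_i)$.

It follows that $\mathcal X(M_\lambda y)=\mathcal X(y)$, and that the Jacobian of $M_\lambda$ is $\lambda J(\lambda\rho)/J(\rho)$. Positivity for all rational $\lambda<c/\rho$ gives $\kappa_i\ge-1/c$.

Let $Q(\mathcal X,t)$ and $N(\mathcal X,t)$ be nonnegative and vanish for $t\ge c$. Changing variables over $S^c$,
$$\int Q(\mathcal X,\rho)\,N(\mathcal X,\rho/\lambda)\,dy=\int Q(\mathcal X,\lambda\rho)\,N(\mathcal X,\rho)\,\frac{\lambda J(\lambda\rho)}{J(\rho)}\,dy .$$
Choose $N$ with $\int N(\mathcal X,t)\,dt/t=1$, and integrate against $d\lambda/\lambda$:
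$$\int Q(\mathcal X,\rho)\,dy=\int\frac{N(\mathcal X,\rho)}{\rho J(\rho)}\left[\int_0^cQ(\mathcal X,t)J(t)\,dt\right]dy .$$
So, in the coordinates $(\mathcal X,t)$, Lebesgue measure is a measure in $\mathcal X$ times $J(t)1(0<t<c)\,dt$. The density of $Y$ at $p+tu$ is $e^{-t^2/2+st}$ times a function of $\mathcal X$. *Q.E.D.*

**Lemma A.2.** *If $\rho\ge\sqrt k$, then $\widehat z\ge\rho-\sqrt k$ almost surely. For any $\mathcal X$-measurable $v$ and $L\in(0,\infty]$,*
$$P(\widehat z>v\mid\mathcal X,\ \rho\le L)\le\bar\Phi(v-s_+).$$

**Proof.** Let $\pi_0$ be the law on $(0,\infty)$ with density proportional to $t^{-1}\prod_i(1+(\kappa_i)_+t)\,e^{-t^2/2}$. Expanding the product shows that (4) says $\Phi(\widehat z)=\pi_0(0,\rho]$.

The density of $\pi_0$ relative to the $\chi_k$ law is nonincreasing, so $\pi_0$ is stochastically smaller than $\chi_k$. The median of $\chi_k$ is below $\sqrt k$. Gaussian isoperimetry therefore gives $P(\chi_k>\sqrt k+a)\le\bar\Phi(a)$ for $a\ge0$. This proves the first claim.

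For $b\ge0$, let $\pi_b\propto e^{bt}\pi_0$. I claim that
$$\pi_0(t^*,\infty)=\bar\Phi(v)\quad\Longrightarrow\quad\pi_b(t^*,\infty)\le\bar\Phi(v-b). \tag{A-2}$$
Let $\gamma=N(t^*-v,1)$, which has the same mass as $\pi_0$ on each side of $t^*$. The ratio $d\pi_0/d\gamma$ is log-concave, so the set where it is at least one is an interval. By the equality of masses, this interval meets both sides of $t^*$.

Thus $\pi_0-\gamma$ changes sign from minus to plus on the left of $t^*$, and from plus to minus on the right. The integral of the increasing function $e^{bt}$ against $\pi_0-\gamma$ is then nonnegative on the left and nonpositive on the right. Tilting $\gamma$ by $e^{bt}$ shifts its mean by $b$, and (A-2) follows.

By Lemma A.1, the law of $\rho$ given $\mathcal X$ and $\rho\le L$ has a nonincreasing density relative to $\pi_{s_+}$. It is therefore stochastically smaller than $\pi_{s_+}$, and (A-2) gives the second claim. *Q.E.D.*

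**Proof of Theorem 4.1.** Translate so that $\mu=0$. Fix a unit vector $\omega$ and put $f(r)=\rho(r\omega)$, so that $f(0)=0$. Let $E_\omega$ be the set of $r>0$ for which $r\omega\notin S$ has a unique fit and $\ell>\lambda$.

By (A-1), on $E_\omega$ we have $f'(r)=u'\omega$, and hence
$$s=f(r)-rf'(r).$$
Taking $v=-r\omega$ in the lower bound of (A-1) gives $s\le r^2/(2\ell)$.

Let $\bar q$ be the convex envelope on $[0,\infty)$ of $q(r)=r^2/2+\lambda f(r)$. For $r\in E_\omega$, (A-1) shows that the convex parabola
$$t\mapsto q(r)+q'(r)(t-r)+\tfrac12(1-\lambda/\ell)(t-r)^2$$
lies below $q$, and hence below $\bar q$. So at almost every $r\in E_\omega$,
$$\bar q=q,\qquad\bar q'=q',\qquad\bar q''\ge1-\lambda/\ell .$$

Define $\psi(r)=2\big(r\bar q'(r)-\bar q(r)\big)$, using right derivatives. This function is nondecreasing because $\bar q$ is convex, and nonnegative because $\bar q(0)=0$. Almost everywhere on $E_\omega$, $\psi=r^2-2\lambda s$ and $\psi'=2r\bar q''$.

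Hence $T(r)=\min\{r,\psi(r)^{1/2}\}$ is nondecreasing. Almost everywhere on $E_\omega$ it satisfies
$$T^2=r^2-2\lambda s_+\ge(1-\lambda/\ell)\,r^2,\qquad TT'\ge(1-\lambda/\ell)\,r .$$
Since $k\ge2$, it follows that
$$T^{k-1}e^{-T^2/2}\,T'\ \ge\ (1-\lambda/\ell)^{k/2}e^{\lambda s_+}\,r^{k-1}e^{-r^2/2}.$$
Because $T$ is monotone, the integral of the left side is at most $\int_0^\infty t^{k-1}e^{-t^2/2}dt$. Integrate over $E_\omega$ and average over $\omega$. *Q.E.D.*

**Proof of Theorem 4.2.** Take $\mu=0$ and write $x=z_{1-\tau}$. Log-concavity of $\bar\Phi$ gives
$$\bar\Phi(x+v)\le\tau e^{-\nu v}\qquad\text{for all real }v. \tag{A-3}$$
I also use $\log(1-\lambda/\ell)\ge-\lambda/(\ell-\lambda)$ for $\ell>\lambda$.

*Part (b).* Let $\epsilon=k/\big(2(c-R_0-\nu)_+\big)$. On $\{0<\rho\le R_0\}$ we have $e^{-\nu\epsilon}\le(1-\nu/\ell)_+^{k/2}$. Lemma A.2, (A-3) and Theorem 4.1 give
$$P(\widehat z>x+\epsilon,\ \rho\le R_0)\le\tau E\big[1(0<\rho\le R_0)\,e^{\nu s_+-\nu\epsilon}\big]\le\tau .$$
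Also $P(\rho>R_0)\le P(|Y|>R_0)=\tau'$.

*Part (a).* Here large values of $\rho$ must be paid for without spending a fixed share of the level. Step 1 identifies unused rejection probability, and Steps 2 and 3 show that it suffices.

Put $\zeta=\log(1/\tau)$. Since $\tau\le0.1$ and $k\ge2$, we have $\zeta\ge2.3$, $\nu\ge1.75$ and $R\ge7.7$. The standard bounds $x\le\sqrt{2\zeta}$ and $\nu\le x+1$ give $2\nu\le R$ and $4+\zeta-x>3$. Since $e^\zeta\bar\Phi(\zeta)$ is decreasing in this range, $\bar\Phi(\zeta)\le0.11\tau$.

For $Y\notin S$, define
$$\Delta=(c-2R)_+,\qquad\epsilon=k/\Delta,\qquad L=R+\Delta/3 .$$
Let $\mathcal G=\{Y\notin S,\ \Delta>0,\ \rho\le L\}$. On $\mathcal G$, set
$$U=e^{\nu s_+-3\nu\epsilon/4},\qquad\sigma=e^{-\nu\epsilon/8},$$
and set $U=\sigma=0$ elsewhere.

On $\mathcal G$ we have $\ell\ge R+2\Delta/3$, so $(1-2\nu/\ell)^{k/2}\ge e^{-3\nu\epsilon/2}$. Theorem 4.1 with $\lambda=2\nu$ then gives $EU^2\le1$. Define
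$$\mathcal L=\tfrac12\big[(U-\sigma)^2+1-\sigma^2\big]\ge0 .$$
Then $\sigma U=\tfrac12(U^2+1)-\mathcal L$, so
$$E[\sigma U]\le1-E\mathcal L. \tag{A-4}$$

The variable $\mathcal L$ has two lower bounds:
$$\mathcal L\ge\tfrac13\ \text{ on }\{\epsilon>3\},\qquad\mathcal L\ge\tfrac1{15}\ \text{ on }\mathcal G^c\cup\{s>\tfrac12\}. \tag{A-5}$$
Indeed, $\mathcal L=1/2$ off $\mathcal G$. On $\mathcal G$ we have $\mathcal L\ge(1-e^{-\nu\epsilon/4})/2$, which exceeds $1/3$ if $\epsilon>3$ and exceeds $1/15$ if $\epsilon\ge1/3$. If $\epsilon<1/3$ and $s>1/2$, then $U\ge e^{\nu/4}>3/2$, so $\mathcal L>1/8$.

By Lemma A.2, $\rho>R$ implies $\widehat z>4+\zeta>x+3$. The rejection event is therefore covered by
$$\begin{aligned}
\mathcal R_1&=\{\widehat z>x+\epsilon\}\cap\{s\le4\text{ or }\rho\le L\},\\
\mathcal R_2&=\{\rho>R,\ s\le4,\ \epsilon>3\},\\
\mathcal R_3&=\{\rho>R,\ s>4\}.
\end{aligned}$$

*Step 1: the event $\mathcal R_1$.* Condition on $\mathcal X$ with $\Delta>0$. If $s>4$, Lemma A.2 gives
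$$P(\mathcal R_1\mid\mathcal X)\le\bar\Phi(x+\epsilon-s_+)\,P(\mathcal G\mid\mathcal X).$$
If $s\le4$, it gives $P(\mathcal R_1\mid\mathcal X)\le\bar\Phi(x+\epsilon-s_+)$, and also
$$P(\mathcal G\mid\mathcal X)\ge\Phi(L-\sqrt k-4)=\Phi(\zeta+\Delta/3)\ge e^{-\nu\epsilon/8}.$$
The last inequality holds because
$$-\log\Phi(\zeta+\Delta/3)\le2\bar\Phi(\zeta)e^{-\zeta\Delta/3}\le0.03/\Delta\le\nu\epsilon/8 .$$
In both cases, (A-3) yields $P(\mathcal R_1\mid\mathcal X)\le\tau E[\sigma U\mid\mathcal X]$. By (A-4),
$$P(\mathcal R_1)\le\tau-\tau E\mathcal L .$$

*Step 2: the event $\mathcal R_2$.* If $s\le4$, Lemma A.2 gives $P(\rho>R\mid\mathcal X)\le\bar\Phi(\zeta)\le0.11\tau$. By (A-5),
$$P(\mathcal R_2)\le0.11\,\tau P(\epsilon>3)\le0.33\,\tau E\mathcal L .$$

*Step 3: the event $\mathcal R_3$.* Let $y_1=r_1\omega\in\mathcal R_3$ with $|\omega|=1$. Then $r_1\ge\rho(y_1)>R$. Map $y_1$ to $y_0=r_0\omega$, where $r_0^2=r_1^2-2R$. This map is a diffeomorphism onto its image, and it multiplies Gaussian measure by
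$$e^R(1-2R/r_1^2)^{(k-2)/2}\ \ge\ e^{R-k/(R-2)}\ \ge\ e^{R-\sqrt k}=e^4/\tau .$$

I claim that $y_0\in\mathcal G$ implies $s(y_0)>1/2$. Use subscripts for values at $y_0$ and $y_1$, and let $f(r)=\rho(r\omega)$. With $h=r_1-r_0$, the bound $R\ge7.7$ gives
$$h\le1.1,\qquad f_0\ge R-h\ge6R/7,\qquad r_1h=R+h^2/2\le1.08R .$$
Since $\ell_0\ge R$ and $f_1>R$, (A-1) gives
$$f_0+2hf_0'-\frac{2h^2}R\ \le\ f(r_1+h)\ \le\ f_1+hf_1'+\frac{h^2}{2R},\qquad f_1\le f_0+hf_0'+\frac{h^2}{2f_0}.$$
Combining these, $f_0'-f_1'\le h\big(\tfrac5{2R}+\tfrac1{2f_0}\big)$. Therefore
$$s_1-s_0=(f_1-f_0-hf_0')+r_1(f_0'-f_1')\le0.1+1.08\Big(\frac52+\frac7{12}\Big)<3.5 .$$
As $s_1>4$, the claim follows.

Up to a null set, the image of $\mathcal R_3$ thus lies in $\mathcal G^c\cup\{s>1/2\}$. By (A-5),
$$P(\mathcal R_3)\le15e^{-4}\,\tau E\mathcal L\le0.28\,\tau E\mathcal L .$$

The three bounds add up to at most $\tau-0.39\,\tau E\mathcal L\le\tau$. *Q.E.D.*

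**Proof of Theorem 4.3.** Let $T_\theta$ be the tangent space of $\Theta_0$ at $\theta$. There is a constant $C_1$ such that, for all $B_1$ near $B$, all $\theta\in\Theta_0$ near $\theta_0$ and all $\vartheta\in\Theta_0$,
$$|\vartheta-\theta|\le C_1|B_1(\vartheta-\theta)|,\qquad\mathrm{dist}(\vartheta-\theta,T_\theta)\le C_1|\vartheta-\theta|^2 .$$
For $\vartheta$ near $\theta_0$, this follows from Taylor's formula and injectivity on the tangent space. For the remaining $\vartheta$ it follows from compactness.

The fit is within $O_P(1)$ of $\sqrt n\widehat B\theta_0$. So, with probability tending to one, $S$ is a $C^2$ manifold of dimension $r_\alpha$ near $p$, and
$$|u'(v-p)|\le C_2\,n^{-1/2}|v-p|^2\qquad\text{for all }v\in S.$$
By (3), $c\ge\sqrt n/(2C_2)$.

Differentiating the first-order condition shows that $d$ of the $\kappa_i$ are infinite. The others are principal curvatures of $S$, bounded in absolute value by $2C_2/\sqrt n$. Hence $\pi_0$ lies, in likelihood ratio order, between the $\chi_d$ law and its tilt by $e^{bt}$, where $b=2C_2r_\alpha/\sqrt n$. Applying (A-2) to the $\chi_d$ law gives the bound on $\widehat z$.

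Finally, $\widehat F$ converges in law to the squared distance from a $N(B\delta,I_k)$ vector to $BT_{\theta_0}$, which has a continuous distribution. Since also $R^2>\chi^2_{d,1-\tau}$, the two tests agree with probability tending to one. *Q.E.D.*

**Proof of Theorem 4.4.** Translate so that $\mu=0$, and write $S_n$ for $S$. Federer (1959, Theorem 4.8) gives three facts under positive reach. The cone $\mathcal T$ is closed and convex. The distance to $S_n$ converges locally uniformly to the distance to $\mathcal T$. And, for some $c_0>0$, we have $c\ge c_0\sqrt n$ whenever $|p|\le c_0\sqrt n$.

If $y\notin\mathcal T$, its fit converges to its projection on $\mathcal T$. That projection is orthogonal to the residual, so $s\to0$.

If $y$ is interior to $\mathcal T$, then $y\in S_n$ for large $n$. Otherwise the points $p+tu$, for a small fixed $t$, would lie in $\mathcal T$ while staying at distance $t$ from $S_n$.

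The boundary of $\mathcal T$ is a null set. So $P(Y\notin S_n)\to P(Z\notin\mathcal T)$, and on the event $Y\notin S_n$ we have $s\to_p0$ and $c\to_p\infty$.

By Lemma A.1, the conditional density of $\rho$ relative to $\pi_0$ is proportional to
$$e^{st}\,1(t<c)\prod_{\kappa_i<0}(1+\kappa_it).$$
This tends to one in $L^1(\pi_0)$, because $\kappa_i\ge-1/c$ and $\pi_0$ is stochastically smaller than $\chi_k$. Under $\pi_0$ the score $\widehat z$ is standard normal. The conditional rejection probability therefore tends to $\tau$. *Q.E.D.*

**Proof of Theorem 4.5.** If $V_n\to_dV$, and an independent vector $V^*$ has a Lebesgue density, then $V_n+V^*\to V+V^*$ in total variation. This follows from an almost sure representation and the continuity of translation in $L^1$.

The pair $((\eta\Xi)^{1/2}\xi,\ \eta\Xi)$ has a density on the product of $\mathbb R^m$ and the symmetric matrices. Let $e_n(\eta)$ be the supremum over $P\in\mathcal P$ of the total variation distance between the laws of
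$$\big(\sqrt n(\widetilde\theta-\theta_P),\ \widetilde\Sigma\big)\qquad\text{and}\qquad\big(Z_P+(\eta\Xi)^{1/2}\xi,\ \Sigma_P+\eta\Xi\big),$$
where $Z_P\sim N(0,\Sigma_P)$ is independent of $(\Xi,\xi)$. Passing to subsequences along which $\Sigma_{P_n}$ converges shows that $e_n(\eta)\to0$.

Under the second law, the first component is conditionally centered normal, with variance equal to the second component. Theorem 4.2(a) applies conditionally. The rejection probability is therefore at most $\tau+e_n(\eta)$. A diagonal argument gives $\eta_n\to0$ with $e_n(\eta_n)\to0$. *Q.E.D.*

**Proof of Theorem 4.6.** Take $\theta_n=\delta\,\mathbf e_{r+1}/\sqrt n$. This sequence satisfies the null in the combined model and is contiguous to $\theta=0$.

Let $X\sim\chi^2_r$, $T\sim\chi^2_1(\delta^2)$ and $V\sim\chi^2_{m-r-1}$ be independent, with $V=0$ if $m=r+1$. The minimized criteria on $\mathcal A_1$ and $\mathcal A_2$ converge jointly to $T+V$ and $X+V$.

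A local rule makes the same decision as in the affine model whose cube gives the smaller criterion. Writing $q_j=\chi^2_{j,1-\tau}$, its limiting rejection probability is
$$\Pi(\delta)=P(T<X,\ T+V>q_{m-r})+P(X<T,\ X+V>q_{m-1}).$$
Choose $q_{m-r}<a<b<q_{m-1}$, which is possible because $r\ge2$. Subtracting $\tau=P(X+V>q_{m-1})$ gives
$$\Pi(\delta)-\tau\ \ge\ P(a<T<b)\,P(X>b,\ X+V\le q_{m-1})-P(T\le q_{m-r}).$$
The factor involving $X$ is a positive constant. The ratio $P(a<T<b)/P(T\le q_{m-r})$ tends to infinity with $\delta$. So $\Pi(\delta)>\tau$ for large $\delta$.

Also $\Pi(\delta)\ge P(q_{m-r}<T<X)$. This tends to one if $\delta^2=r/2$, $r\to\infty$ and $m-r$ is fixed. For Remark 4.4, take $\delta=2.5$. The same bound is then at least $P(|N(0,1)|<0.54)\,P(\chi^2_{10}>3.04^2)>0.41\times0.5$. *Q.E.D.*

## References

Alegre, J. and J. C. Escanciano (2023): "Robust Minimum Distance Inference in Structural Models," arXiv:2310.05761.

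Andrews, D. W. K. (2017): "Identification-Robust Subvector Inference," Cowles Foundation Discussion Paper.

Andrews, I. and A. Mikusheva (2016): "A Geometric Approach to Nonlinear Econometric Models," *Econometrica*, 84, 1249–1264.

Andrews, I., J. Roth and A. Pakes (2023): "Inference for Linear Conditional Moment Inequalities," *Review of Economic Studies*, 90.

Bei, X. and M. Navjeevan (2026): "Inference under First-Order Degeneracy," arXiv:2602.07377.

Berger, R. L. and D. D. Boos (1994): "P Values Maximized over a Confidence Set for the Nuisance Parameter," *Journal of the American Statistical Association*, 89.

Cox, G. and X. Shi (2023): "Simple Adaptive Size-Exact Testing for Full-Vector and Subvector Inference in Moment Inequality Models," *Review of Economic Studies*, 90.

Drton, M. (2009): "Likelihood Ratio Tests and Singularities," *Annals of Statistics*, 37.

Dufour, J.-M. (2006): "Monte Carlo Tests with Nuisance Parameters," *Journal of Econometrics*, 133.

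Federer, H. (1959): "Curvature Measures," *Transactions of the American Mathematical Society*, 93.

Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019): "A More Powerful Subvector Anderson Rubin Test in Linear Instrumental Variables Regression," *Quantitative Economics*, 10.

Hoekstra, J. and F. Windmeijer (2026): "Best Feasible Conditional Critical Values for a More Powerful Subvector Anderson-Rubin Test," arXiv:2601.17843.

Hug, D., G. Last and W. Weil (2004): "A Local Steiner-Type Formula for General Closed Sets and Applications," *Mathematische Zeitschrift*, 246.

Meyer, M. and M. Woodroofe (2000): "On the Degrees of Freedom in Shape-Restricted Regression," *Annals of Statistics*, 28.

Shapiro, A. (1986): "Asymptotic Theory of Overparameterized Structural Models," *Journal of the American Statistical Association*, 81.

Taylor, J., J. Loftus and R. J. Tibshirani (2016): "Inference in Adaptive Regression via the Kac–Rice Formula," *Annals of Statistics*, 44.
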